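# One Wang–Landau Walker Polynomially Matches the Worst-Case Search Time of Every Equilibrium Sampler With the Same Moves and Partition

Claude

*Autonomous unpublished manuscript*

The generalized Wang–Landau (GWL) algorithm has been reported to minimize rough energy functions faster than parallel tempering. We prove a finite-time comparison that needs no mixing assumption. Take any equilibrium sampler that uses the same proposal and reweights the same $m$ subregions, with any number of replicas and auxiliary variables. Suppose that from every initial state it reaches a target set with probability at least $1/2$ in $n$ replica moves. Then one GWL walker, with a modification factor of order $1/(mn)$, reaches the set with high probability in $O(m^3n)$ iterations, up to logarithmic factors that include the largest Metropolis–Hastings ratio and a bound on the initial density. This holds when the competitor's moves have nonnegative spectrum, as lazy moves do; otherwise $n$ is replaced by $n^2$. The reverse comparison fails. On the $L\times L$ Ising torus, partitioned by magnetization and at an inverse temperature of order $\log L$, the GWL algorithm tunnels in polynomial time, whereas all such samplers need exponential time. The proofs rest on an infinite measure that both steps of a GWL iteration preserve exactly.

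KEY WORDS: Dirichlet eigenvalue; Hitting time; Monte Carlo optimization; Multicanonical algorithm; Parallel tempering; Wang–Landau algorithm.

## 1. INTRODUCTION

Let $H(x)$ be an energy function on a sample space $\mathcal X$, and let $B$ be a set of acceptable solutions, such as $\{x:H(x)\le u\}$. The cost of a Monte Carlo optimizer is the number of moves that it makes before entering $B$.

Two kinds of algorithms are compared here. Equilibrium samplers preserve a distribution chosen in advance. Examples are the Metropolis–Hastings (MH) algorithm, the multicanonical algorithm with fixed weights (Berg and Neuhaus 1991), simulated tempering (Marinari and Parisi 1992), and parallel tempering (Geyer 1991). Their cost can depend exponentially on the choice of weights or temperatures. The Wang–Landau (WL) algorithm (Wang and Landau 2001) and the GWL algorithm (Liang 2005) instead divide $\mathcal X$ into $m$ subregions and continually penalize the one being visited. Liang found that GWL beat parallel tempering in his experiments, and suggested that the WL penalty does more than implement the multicanonical algorithm. Whether a general principle lies behind these observations was left open.

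In this article we establish such a principle. Suppose that some equilibrium sampler, built on the same proposal and partition, finds $B$ with probability at least $1/2$ from every start in $n$ lazy moves. We show that the plain GWL algorithm with modification factor $1/(96mn)$ then finds $B$, with probability at least $1-\epsilon$, within

$$
C\,mn\,\{m^2\log(2\kappa mn/\epsilon)+\log M\} \tag{1}
$$

iterations. Here $\kappa$ bounds the unweighted MH ratio, $M$ bounds the initial density relative to the working density, and $C$ denotes throughout an absolute constant whose value may change. In typical spin systems $m$, $\log\kappa$, and $\log M$ are polynomial in the number of spins. The competitor may be tuned with full knowledge of the landscape and may use arbitrarily many interacting replicas. Neither algorithm has to mix. Because (1) is almost linear in $n$, it is informative even when $n$ is exponentially large.

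We also show that a single run keeps pace with a fixed-weight chain that is retuned for each of a succession of targets. As a result, the GWL algorithm can be exponentially faster than every equilibrium sampler, including the multicanonical algorithm supplied with exact weights. All of our results concern search, and none asserts that the weight estimates are accurate.

Section 2 defines the competitors and reviews earlier work. Section 3 states the main theorems. Section 4 treats the Ising model. Section 5 applies the theory to parallel tempering and annealing GWL, and shows why the comparison cannot be extended to arbitrary schedules. Section 6 is a discussion, and the Appendix contains the proofs.

## 2. EQUILIBRIUM SAMPLERS AND RELATED THEORY: A LITERATURE REVIEW

Let $dx$ be a $\sigma$-finite measure on $\mathcal X$. Let $\psi>0$ be an integrable working function, normalized so that $\int\psi\,dx=1$; no algorithm needs the normalizing constant. Let $E_1,\dots,E_m$ be a measurable partition, with $I(x)=i$ for $x\in E_i$. The proposal density $T(y|x)$ may be local and asymmetric, and any missing mass is a proposal to stay. Put $J(x,y)=\psi(x)T(y|x)$. Let $\kappa\in[1,\infty]$ be the least constant such that $J(x,y)\le\kappa J(y,x)$ whenever $J(y,x)>0$.

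### 2.1 Fixed-Weight Chains

For $w\in(0,\infty)^m$, write $w(x)=w_{I(x)}$, and let $P_w$ be the MH kernel with target proportional to $w\psi$. Define

$$
c_w(x,y)=\min\{w(x)J(x,y),\,w(y)J(y,x)\},
$$

$$
\mathcal E_w(\phi)=\frac12\iint c_w(x,y)\{\phi(x)-\phi(y)\}^2dx\,dy,\qquad \|\phi\|_w^2=\int\phi^2w\psi\,dx .
$$

We write $\mathcal E_w^U$ when the double integral is restricted to $U\times U$. The *escape rate* $\lambda(w,B)$ is the largest $\lambda\in[0,1]$ such that

$$
\mathcal E_w(\phi)\ge\lambda\|\phi\|_w^2\quad\text{for all }\phi\in L^2(\psi)\text{ vanishing on }B. \tag{2}
$$

This is the principal Dirichlet eigenvalue of the chain killed on $B$. It can be large even when the spectral gap is zero, as happens when $\mathcal X$ splits into disconnected wells that each lead quickly to $B$. For $\rho,R\ge0$, set

$$
\mathcal W(\rho,R)=\{w\in[1,e^R]^m:\ w_i\ge\rho\,w_{i+1}\text{ for }i<m\}.
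$$

When $\rho=0$, only the range of $w$ is restricted.

### 2.2 Equilibrium Samplers

The state of an *equilibrium sampler of type* $(\rho,R_0,\Lambda)$ consists of replicas $x^1,\dots,x^N\in\mathcal X$ and an auxiliary variable $z$. Its stationary distribution $\Pi$ has a positive density with respect to $dx^1\cdots dx^N dz$, for some $\sigma$-finite measure $dz$. Given $z$ and the other replicas, each replica has conditional density proportional to $h\psi$, where

$$
w(x)\le h(x)\le\Lambda w(x)\quad\text{for some }w\in\mathcal W(\rho,R_0). \tag{3}
$$

Both $h$ and $w$ may depend on the conditioning variables, and $R_0$ is any finite number. The case $\Lambda=1$, assumed in the abstract and in (1), means that the sampler reweights whole subregions.

The sampler applies a prescribed finite sequence of $\Pi$-invariant kernels, each of one of two kinds:

a. An *auxiliary move* changes only $z$ and the order of the replicas. It may use the entire state and need not be reversible.

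b. A *replica move* changes one replica, whose index may depend on $z$. It proposes from $T$ and accepts by any rule that is reversible for the conditional density in (3).

Only replica moves are counted as cost. We call such a move *nonnegative* if it is a nonnegative definite operator on $L^2(\Pi)$. This holds if it stays put with probability at least $1/2$. It also holds for Metropolis moves with Gaussian random-walk proposals (Baxendale 2005).

### 2.3 Earlier Results

Convergence of WL-type algorithms was studied by Liang (2005), Liang, Liu, and Carroll (2007), Atchadé and Liu (2010), and Fort et al. (2015). Jacob and Ryder (2014) studied the attainment of a flat histogram, and Dai and Liu (2020) treated the algorithm as stochastic gradient descent. These works do not bound the time needed to search a general landscape.

The closest work on efficiency is that of Fort et al. (2014), who obtained exit times for a three-state model. Blassel et al. (2026) proved convergence rates for mean-field versions of related methods, assuming logarithmic Sobolev inequalities for the conditional distributions. Madras and Piccioni (1999) and Zheng (2003) compared mixture, tempering, and swapping chains with one another. Their comparisons are precursors of the one in the proof of Theorem 2.

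On the numerical side, Dayal et al. (2004) took the exactly weighted multicanonical chain as a lower bound for the tunneling time of flat-histogram methods, although they saw faster tunneling in the early WL stages. Trebst, Huse, and Troyer (2004) found that nonflat weights can do better than flat ones.

## 3. HITTING TIMES OF THE GENERALIZED WANG–LANDAU ALGORITHM

The GWL algorithm has a parameter $\rho\ge0$ and modification factors $\delta_1,\delta_2,\ldots>0$. Iteration $s$ has two steps:

a. Sampling: Draw $x_s$ from $P_{1/\hat g}(x_{s-1},\cdot)$, where $\hat g=(\hat g_1,\dots,\hat g_m)$ holds the current weights.

b. Weight updating: With $j=I(x_s)$, add $\delta_s\rho^{i-j}\hat g_j$ to $\hat g_i$ simultaneously for all $i\ge j$, where $0^0=1$.

The plain algorithm has $\rho=0$, and $\rho=1$ corresponds to the $1/k$-ensemble of Hesselbo and Stinchcombe (1995). We use the coordinates $a_i=\hat g_i-\rho\hat g_{i-1}$, with $\hat g_0=0$. Then $\hat g_j=g_j(a):=\sum_{i\le j}\rho^{j-i}a_i$, and step b becomes

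$$
a\longmapsto a+\delta_s\,g_j(a)\,e_j, \tag{4}
$$

where $e_j$ is the $j$th unit vector. We assume the following throughout.

(A$_1$) The factors $\delta_s$ are deterministic, and initially $a=\mathbf 1=(1,\dots,1)$.

(A$_2$) The point $x_0$ has a density $p_0$ with $p_0(x)\,g_{I(x)}(\mathbf 1)\le M\psi(x)$.

For $\rho=0$, this is the usual initialization. For $\rho>0$, it gives equal initial values to the $a_i$, whereas Liang gives them to the $\hat g_i$. On a discrete space, every fixed starting point satisfies (A$_2$) with $M=g_{I(x_0)}(\mathbf 1)/\psi(x_0)$.

Given targets $B_1,B_2,\dots$, let $\tau_0=0$ and $\tau_k=\min\{s>\tau_{k-1}:x_s\in B_k\}$. For $\lambda\in(0,1]$, put

$$
\Gamma_t=\sum_{s\le t}\log(1+\delta_s)-2m\sum_{s\le t:\ \delta_s>\lambda/(2m)}\log(1+\delta_s). \tag{5}
$$

**Theorem 1.** *Suppose that for each $k\le p$ there is $w^{(k)}\in\mathcal W(\rho,R)$ with $\lambda(w^{(k)},B_k)\ge\lambda$. If $0<\epsilon<1$, $t\ge p$, and*

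$$
\Gamma_t\ge p\{4mR+4+2\log(t/p)\}+m\log(22t/\epsilon)+\log(4M/\epsilon^2), \tag{6}
$$

*then $P(\tau_p>t)\le\epsilon$.*

The algorithm is told neither the targets nor the vectors $w^{(k)}$, and these vectors need not produce a flat histogram.

**Corollary 1.** *Assume the conditions of Theorem 1 on the targets, and let $0<\epsilon<1$.*

*(a) If $\delta_s\equiv\delta\le\lambda/(2m)$, then with probability at least $1-\epsilon$,*

$$
\tau_p\le\frac C\delta\Big\{pmR+p\log\frac1\delta+m\log\frac m{\delta\epsilon}+\log M\Big\}.
$$

*If the conditions hold for an infinite sequence of targets, then almost surely $\limsup_p\tau_p/p\le C\{mR+\log(1/\delta)\}/\delta$.*

*(b) If $\delta_s=s^{-1/2}$, then with probability at least $1-\epsilon$,*

$$
\tau_1\le C\{m^2/\lambda+mR+m\log(2m/\epsilon)+\log M\}^2 .
$$

Our main result replaces the fixed-weight chain by an arbitrary equilibrium sampler.

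**Theorem 2.** *Suppose that an equilibrium sampler of type $(\rho,R_0,\Lambda)$ makes $n\ge1$ replica moves and that, from every initial state, some replica visits $B$ with probability at least $1/2$. Let $n_*=n$ if the replica moves are nonnegative, and let $n_*=2n^2$ otherwise. Put*

$$
R=\min\{R_0,\ m\log(\rho+72\kappa\Lambda n_*)\}.
$$

*Then some $w\in\mathcal W(\rho,R)$ satisfies $\lambda(w,B)\ge1/(48\Lambda n_*)$. Consequently, the GWL algorithm with any constant factor $\delta\le1/(96\Lambda mn_*)$ visits $B$, with probability at least $1-\epsilon$, within*

$$
\frac C\delta\Big\{mR+m\log\frac m{\delta\epsilon}+\log M\Big\} \tag{7}
$$

*iterations. With $\delta_s=s^{-1/2}$, it does so within $C\{\Lambda m^2n_*+mR+m\log(2m/\epsilon)+\log M\}^2$ iterations.*

Taking $\rho=0$, $\Lambda=1$, and the largest permitted $\delta$ gives (1). The schedule $s^{-1/2}$ requires no knowledge of $n$. Alternatively, in round $j=1,2,\dots$, one can make a fresh run of length $2^j$ with each $\delta\in\{2^{-1},\dots,2^{-j}\}$. This attains (7), for the largest permitted $\delta$, up to a logarithmic factor.

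The idea behind Theorem 1 is that both steps of the algorithm preserve the infinite measure

$$
\nu(dx,da)=\frac{\psi(x)}{g_{I(x)}(a)}\,dx\,da\qquad\text{on }\mathcal X\times(0,\infty)^m. \tag{8}
$$

The Jacobian of (4) exactly cancels the penalty. This allows an $L^2$ analysis of the walker and its weights together, however far the walker is from equilibrium. While $B$ remains unvisited, inequality (2) makes fast growth of $\sum_iw_ia_i$ unlikely. But $\prod_ia_i$ grows at every iteration, so $B$ must soon be visited. Explicit invariant measures have been used before for other self-repelling processes, for example by Benaïm and Gauthier (2017) and Jourdain, Lelièvre, and Zitt (2021).

## 4. AN ILLUSTRATIVE EXAMPLE

Let $\mathcal X=\{0,1\}^d$ be the configurations of the $L\times L$ torus, so that $d=L^2$. Let $H(x)$ count the edges with unequal endpoints, and let $\psi\propto e^{-\beta H}$. The proposal flips a uniformly chosen site. The $m=d+1$ subregions are given by the number of ones. A *round trip* goes from one constant configuration to the other and back.

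Call a row or column *occupied* if it contains a one. Let $B$ be the set of configurations in which the larger of the numbers of occupied rows and occupied columns equals $3L/4$. A flip changes each number by at most one, so every round trip passes through $B$ when $L$ is a multiple of 4.

**Theorem 3.** *Let $L\ge80$ be a multiple of 4, and let $\beta\ge84\log(2d)$.*

*(a) From any initial configuration, the GWL algorithm with $\rho=0$ and $\delta=1/\{4d(d+1)\}$ visits $B$ within $C\beta d^4$ iterations with probability at least $.99$. Almost surely, the long-run mean duration of its round trips is at most $C\beta d^4$.*

*(b) An equilibrium sampler of type $(0,R_0,\Lambda)$ with $N$ replicas and $n$ replica moves, started from $\Pi$, visits $B$ with probability at most $4\Lambda(N+n)e^{-\beta L/56}$. Every fixed-weight chain, including the exactly weighted multicanonical chain, has long-run mean round-trip duration at least $e^{\beta L/56}/4$.*

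At $\beta=84\log(2d)$, the two round-trip times are $O(L^8\log L)$ and at least $L^{3L}/4$. The obstacle in (b) is the droplet–strip barrier of Leung and Zia (1990). Neuhaus and Hager (2003) measured its effect on the multicanonical algorithm and expected it to limit the WL algorithm as well. Theorem 3 shows that, as far as tunneling is concerned, a polynomially small modification factor is enough to cross it. Each direction of travel is easy for some fixed weights, although no weights serve both directions, and Theorem 1 allows the weights to change between legs.

## 5. USE OF THE RESULTS IN MONTE CARLO OPTIMIZATION

### 5.1 Parallel Tempering and the Parameter ρ

Let $\psi\propto e^{-\beta_0H}$, and suppose that $H$ varies by at most $b$ on each subregion. Simulated and parallel tempering at inverse temperatures $\beta_1,\dots,\beta_N$ satisfy (3) with $\rho=0$, $h\propto e^{-(\beta_k-\beta_0)H}$, and

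$$
\Lambda=\exp\{b\max_k|\beta_k-\beta_0|\}.
$$

Thus $\Lambda=1$ when each subregion is one energy level. Also, $\Lambda\le e$ when $0\le\beta_k\le\beta_0$ and $b\le1/\beta_0$, which is the bandwidth recommended by Liang (2005). Theorem 2 then covers every temperature ladder and every exchange scheme that preserves $\Pi$, reversible or not. If the competitor uses $q$ different proposals, GWL can use their equal mixture $T$. Each proposal is at most $qT$, so the proof holds with $q\Lambda$ in place of $\Lambda$.

Suppose now that the subregions are consecutive bands of width $b$ in ascending order of energy. The tempering weights then belong to $\mathcal W(\rho,R_0)$, for some $R_0$, whenever every $\beta_k\ge\beta_0+b^{-1}\log\rho$. So a positive $\rho$ acts as a temperature ceiling, and the guarantee covers all ladders below it.

### 5.2 Annealing GWL

Let $\rho=0$, order the subregions by increasing energy, and put $U_\ell=E_1\cup\dots\cup E_\ell$. Fix $\Delta\ge0$, and let $\ell(x)\ge I(x)$ be the index of the band containing $H(x)+\Delta$, or $m$ if that value lies above all bands. Put $\ell_s=\min_{r\le s}\ell(x_r)$. The annealing GWL algorithm of Liang (2005) rejects, at iteration $s+1$, all proposals outside $U_{\ell_s}$.

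Partition each $U_\ell$ into countably many measurable *valleys*, such that $T(y|x)T(x|y)=0$ for $x$ and $y$ in different valleys. Put $D_\ell=B\cup\{x:\ell(x)<\ell\}$. Entering $D_\ell$ either ends the search or lowers the threshold.

**Theorem 4.** *Let $0<\lambda\le1$. Suppose that for every $\ell$, and every valley $V$ of $U_\ell$ containing a point with $\ell(x)=\ell$, there is $w\in\mathcal W(0,R)$ such that $\mathcal E^V_w(\phi)\ge\lambda\|\phi\|_w^2$ for all $\phi\in L^2(\psi)$ vanishing outside $V\setminus D_\ell$. Then annealing GWL with constant $\delta\le\lambda/(2em)$ visits $B$, with probability at least $1-\epsilon$, within*

$$
\frac C\delta\Big\{m^2R+m\log\frac m{\delta\epsilon}+\log M\Big\}
$$

*iterations.*

Here the competitor may choose new weights after seeing which valley the walker has entered. The number of valleys does not appear in the bound.

### 5.3 Schedules and Favorable Starting Points

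Theorem 2 excludes time-varying weights, and with them simulated annealing. It also requires success from every start. Neither restriction can simply be dropped, whatever algorithm takes the place of GWL.

To see this, let $\mathcal X$ consist of the binary strings of length at most $d$, with $\psi$ constant. Propose deleting the last bit, appending 0, or appending 1, each with probability $1/3$, and stay put if the operation is impossible. Partition by length and last bit, so that $m=2d+1$. Let $B=\{y\}$ for a uniformly random string $y$ of length $d$. An algorithm that learns about $B$ only through membership tests needs $2^{d-1}$ tests to encounter $y$ with probability $1/2$.

Put $\gamma=200d$. Give weight $\gamma^i$ to the subregion containing the prefix of $y$ of length $i$, for $0\le i\le d$, and weight $\gamma^{-1}$ to all others. From a proper prefix, the chain advances with probability $1/3$ and makes any other move with probability at most $1/\gamma$. By Markov's inequality and a union bound, it goes from the empty string to $y$ within $24d$ steps with probability at least $1-1/8-24d/\gamma>3/4$. So fixed weights with a favorable start cannot be matched.

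In the same way, $24d$ steps with weights $\gamma^{-\text{length}}$ end at the empty string with probability at least $3/4$, whatever the start. The two phases together find $y$ from every start in $48d$ steps with probability at least $1/2$. So arbitrary schedules cannot be matched either.

## 6. DISCUSSION

The WL penalty is usually justified by the weights to which it converges. Our results justify it as a search method in its own right. For a given proposal and partition, no choice of equilibrium weights, temperatures, or replica interactions improves on one GWL walker by more than the polynomial loss in Theorem 2, when the competitor is judged by its worst start.

Formula (5) also bears on the choice of schedule. If the stage length merely doubles whenever $\delta$ is halved, then $\Gamma_t$ grows only logarithmically and our bound is not polynomial. Quadrupling the stage length gives $\delta_s$ of order $s^{-1/2}$, the order used in Corollary 1(b).

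Several questions remain. We have not treated stages ended by a histogram test, and we do not claim that the powers of $m$ are optimal. Working functions that are not integrable must first be truncated. We expect Theorem 3(b) to have an analogue at fixed low temperature, but our counting argument requires $\beta$ to grow with $L$.

## APPENDIX: PROOFS

For $0<\eta\le1$, let $\tilde P$ denote the law of a run whose initial vector $a$ is uniform on $[1,1+\eta]^m$ and independent of $x_0$.

**Lemma A.1.** *For GWL and annealing GWL, the laws of $(x_0,\dots,x_t)$ under $P$ and $\tilde P$ differ by at most $\eta t$ in total variation.*

*Proof.* Use the same $x_0$, proposals, and uniform variables in both runs. The map (4) is linear with nonnegative coefficients. Hence $a\le\tilde a\le(1+\eta)a$ as long as the paths agree, and likewise for the $g_j$. The two MH ratios then differ by a factor of at most $1+\eta$, so the acceptance probabilities differ by at most $\eta$. Sum over the iterations. ∎

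For the next lemma, fix deterministic sets $A_0,\dots,A_t$, windows $\mathcal X_1,\dots,\mathcal X_t\subset\mathcal X$, and vectors $w^0,\dots,w^t\in\mathcal W(\rho,R)$. Consider the run in which iteration $s$ rejects a proposal unless the current and proposed points both lie in $\mathcal X_s$. Call iteration $s$ *regular* if $A_{s-1}=A_s\subset\mathcal X_s$, $w^{s-1}=w^s$, and

$$
\mathcal E^{\mathcal X_s}_{w^s}(\phi)\ge\lambda\|\phi\|^2_{w^s}\quad\text{for all }\phi\in L^2(\psi)\text{ vanishing outside }A_s.
$$

**Lemma A.2.** *If at most $r$ iterations are not regular, then*

$$
\tilde P(x_s\in A_s\text{ for }0\le s\le t)^2\le M(4e/\eta)^m\exp\{(r+1)(2mR+1)-\Gamma_t\}.
$$

*Proof. Step 1: The measure $\nu$ is preserved.* Write $\pi_a(dx)=\psi(x)\,dx/g_{I(x)}(a)$, so that $\nu(dx,da)=\pi_a(dx)\,da$. The sampling kernel $P_{s,a}$ of iteration $s$ is reversible for $\pi_a$.

Let $\Phi_s(x,a)=(x,a+\delta_sg_j(a)e_j)$, where $j=I(x)$. For fixed $x$, this is an injective linear map of the positive orthant into itself. It is triangular with determinant $1+\delta_s$, and it multiplies $g_j(a)$ by $1+\delta_s$. Hence $\nu(\Phi_s(F))=\nu(F)$ for every measurable set $F$.

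Let $u_s$ be the $\nu$-density of the law of $(x_s,a)$ after iteration $s$, restricted to the event $\{x_0\in A_0,\dots,x_s\in A_s\}$. It follows that $u_s$ vanishes outside the image of $\Phi_s$, and that

$$
u_s(\Phi_s(x,a))=1_{A_s}(x)\,[P_{s,a}u_{s-1}(\cdot,a)](x). \tag{A.1}
$$

By (A$_2$), $u_0\le2M\eta^{-m}$, so every $u_s$ is bounded. Define

$$
S_s(a)=\sum_iw_i^sa_i,\qquad Y_s=\int u_s^2\,S_s^{2m}\,d\nu,\qquad \sigma(x,a)=\frac{w^s(x)\,g_{I(x)}(a)}{S_s(a)}.
$$

Because $\rho^{j-i}w^s_j\le w^s_i$ for $i\le j$, we have

$$
w^s_j\,g_j(a)\le S_s(a)\quad\text{for all }j. \tag{A.2}
$$

In particular, $\sigma\le1$. The update multiplies $S_s$ by $1+\delta_s\sigma$. Thus, with $\mu=(1+\delta_s\sigma)^{2m}$, (A.1) gives

$$
Y_s=\int S_s(a)^{2m}\int_{A_s}\mu\,(P_{s,a}u_{s-1})^2\,d\pi_a\,da. \tag{A.3}
$$

*Step 2: Regular iterations with $\delta_s\le\lambda/(2m)$.* Fix $a$, and let $K=1_{A_s}P_{s,a}1_{A_s}$. This operator is self-adjoint on $L^2(\pi_a)$ and preserves nonnegativity. By (A.2), $1/g_j\ge w^s_j/S_s$ for every $j$. So for $\phi$ vanishing outside $A_s$,

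$$
\langle\phi,\phi\rangle-\langle\phi,K\phi\rangle=\mathcal E^{\mathcal X_s}_{1/g}(\phi)\ge\frac{\mathcal E^{\mathcal X_s}_{w^s}(\phi)}{S_s}\ge\frac{\lambda\|\phi\|_{w^s}^2}{S_s}=\lambda\int\sigma\phi^2\,d\pi_a .
$$

Applying this to $|\phi|$ yields

$$
|\langle\phi,K\phi\rangle|\le\langle|\phi|,K|\phi|\rangle\le\int(1-\lambda\sigma)\phi^2\,d\pi_a .
$$

Put $u=u_{s-1}(\cdot,a)$ and $v=\mu Ku$. Both vanish outside $A_s$. Note also that $(1-\lambda\sigma)\mu\le e^{(2m\delta_s-\lambda)\sigma}\le1$. By polarization,

$$
\begin{aligned}
\int\mu(Ku)^2d\pi_a&=\tfrac14\langle v+u,K(v+u)\rangle-\tfrac14\langle v-u,K(v-u)\rangle\\
&\le\tfrac12\int(1-\lambda\sigma)(v^2+u^2)\,d\pi_a\\
&\le\tfrac12\int\mu(Ku)^2d\pi_a+\tfrac12\int u^2d\pi_a .
\end{aligned}
$$

Hence $\int\mu(Ku)^2d\pi_a\le\int u^2d\pi_a$, and (A.3) gives $Y_s\le Y_{s-1}$.

*Step 3: The other iterations.* The kernel $P_{s,a}$ is always an $L^2(\pi_a)$ contraction, and $\mu\le(1+\delta_s)^{2m}$. The latter bound is at most $e$ when $\delta_s\le\lambda/(2m)$. Moreover, $S_s=S_{s-1}$ at regular iterations, and $S_s\le e^RS_{s-1}$ at the others. With $G_t=\sum_{s\le t}\log(1+\delta_s)$, we obtain

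$$
Y_t\le Y_0\exp\{r(2mR+1)+G_t-\Gamma_t\},\qquad Y_0\le2M\eta^{-m}(2me^R)^{2m}. \tag{A.4}
$$

The bound on $Y_0$ uses $\int u_0\,d\nu\le1$.

*Step 4: Growth of the weights.* Since $g_j(a)\ge a_j$, iteration $s$ multiplies $\prod_ia_i$ by at least $1+\delta_s$. Almost everywhere on $\{u_t>0\}$, therefore, all $g_j\ge1$ and

$$
S_t\ge\sum_ia_i\ge y_0:=me^{G_t/m},
$$

by the inequality of arithmetic and geometric means. Consequently,

$$
\int_{\{u_t>0\}}S_t^{-2m}d\nu\le\int_{y_0}^\infty y^{-2m}\frac{y^{m-1}}{(m-1)!}\,dy=\frac{e^{-G_t}}{m^m\,m!}.
$$

By the Cauchy–Schwarz inequality, $(\int u_t\,d\nu)^2$ is at most $Y_t$ times this quantity. Now use (A.4), $m^m/m!\le e^m$, and $2\le e$. ∎

### Proof of Theorem 1

On $\{\tau_p>t\}$, the times $\tau_k\le t$ with $k\ge1$ form a set $\{s_1<\dots<s_q\}$ with $q<p$. There are at most $(et/p)^p$ such sets. Fix one, and put $s_0=0$ and $s_{q+1}=t+1$.

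Take all windows equal to $\mathcal X$. For $0\le k\le q$, let $A_{s_k}=\mathcal X$, let $A_s=\mathcal X\setminus B_{k+1}$ for $s_k<s<s_{k+1}$, and let $w^s=w^{(k+1)}$ for $s_k\le s<s_{k+1}$. Only the iterations $s_k$ with $k\ge1$ and $s_k+1$ with $k\ge0$ can fail to be regular, and they number at most $2p-1$. The two lemmas give

$$
P(\tau_p>t)\le\eta t+(et/p)^p\big[M(4e/\eta)^m\exp\{2p(2mR+1)-\Gamma_t\}\big]^{1/2}.
$$

Take $\eta=\epsilon/(2t)$. Since $8e<22$, condition (6) makes the second term at most $\epsilon/2$. ∎

*Proof of Corollary 1.* We use $\log y\le y/c+\log c$ for $y,c>0$. In (a), we have $\Gamma_t\ge\delta t/2$, while

$$
2p\log(t/p)\le\delta t/8+2p\log(16/\delta),\qquad m\log t\le\delta t/8+m\log(8m/\delta).
$$

Thus (6) holds once

$$
\delta t/4\ge p\{4mR+4+2\log(16/\delta)\}+m\log\{176m/(\delta\epsilon)\}+\log(4M/\epsilon^2).
$$

Since $\delta\le1/2$, this proves the first claim. The second follows from the Borel–Cantelli lemma with $\epsilon=p^{-2}$.

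In (b), the second sum in (5) runs over $s<(2m/\lambda)^2$, so $\Gamma_t\ge\sqrt t/2-8m^2/\lambda$. Substitute this and

$$
(m+2)\log t\le\sqrt t/4+2(m+2)\log\{8(m+2)\}
$$

into (6) with $p=1$. ∎

### Proof of Theorem 2

Put $\lambda_0=1/(12\Lambda n_*)$ and $\mathcal W=\mathcal W(\rho,R_0)$.

*Step 1: A weight vector for each test function.* Let $\phi\ge0$ be bounded and vanish on $B$. We claim that

$$
\max_{w\in\mathcal W}\{\mathcal E_w(\phi)-\lambda_0\|\phi\|_w^2\}\ge0. \tag{A.5}
$$

Suppose not. Then $\phi$ is not almost everywhere zero, and we can scale it so that $F=\prod_k\phi(x^k)$ has norm 1 in $L^2(\Pi)$.

Let $Q$ be a replica move, and condition on $z$ and the unchanged replicas. With the conditional density written as $h\psi$, reversibility bounds the flow between distinct points $x$ and $y$ by

$$
\min\{h(x)J(x,y),\,h(y)J(y,x)\}\le\Lambda c_w(x,y).
$$

The conditional Dirichlet form of $\phi$ is therefore at most $\Lambda\mathcal E_w(\phi)\le\Lambda\lambda_0\int\phi^2h\psi\,dx$. Normalizing $h\psi$, multiplying by the other factors of $F^2$, and integrating gives

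$$
\langle F,(1-Q)F\rangle\le\Lambda\lambda_0. \tag{A.6}
$$

Let $Q_1,\dots,Q_l$ be all the moves of the sampler, and let $\chi$ be multiplication by the indicator that no replica is in $B$. Put $K=\chi Q_1\chi\cdots Q_l\chi$. The hypothesis says that $K1\le1/2$. Hence $(KF)^2\le K(F^2)/2$, and invariance of $\Pi$ gives $\|KF\|^2\le1/2$. Thus

$$
\|KF-F\|^2\ge(1-2^{-1/2})^2>1/12. \tag{A.7}
$$

We now apply the factors of $K$ to $F$ one at a time. The operator $\chi$ and the auxiliary moves are contractions that fix $F$, so they do not increase the distance to $F$. For a replica move $Q$ and any $v\in L^2(\Pi)$, self-adjointness gives the identity

$$
\|Qv-F\|^2=\langle v-F,Q(v-F)\rangle+\langle F,(1-Q)F\rangle-\langle v,Q(1-Q)v\rangle .
$$

If $Q$ is nonnegative, then so is $Q(1-Q)$, and (A.6) gives $\|Qv-F\|^2\le\|v-F\|^2+\Lambda\lambda_0$. [For projections, this is the step behind the union bound of Sen (2012).] It follows that $\|KF-F\|^2\le n\Lambda\lambda_0=1/12$.

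Without nonnegativity, we use $(1-Q)^2\le2(1-Q)$ to get $\|Qv-F\|\le\|v-F\|+(2\Lambda\lambda_0)^{1/2}$. Then $\|KF-F\|^2\le2n^2\Lambda\lambda_0=1/12$. Both cases contradict (A.7), which proves (A.5).

*Step 2: One vector for all test functions.* We use the minimax theorem of Fan (1953) in the following form. Let a real function $\Xi$ be continuous and concave in its first argument, which ranges over a compact convex set, and convex in its second, which ranges over a convex set. Then $\max_w\inf_v\Xi(w,v)=\inf_v\max_w\Xi(w,v)$.

Take $\Xi(w,v)=\mathcal E_w(\sqrt v)-\lambda_0\|\sqrt v\|_w^2$, for $w\in\mathcal W$ and bounded $v\ge0$ vanishing on $B$. It is continuous and concave in $w$, because $c_w$ is a minimum of linear functions. It is convex in $v$, because $(\sqrt y-\sqrt{y'})^2$ is jointly convex. By (A.5), a single $w$ satisfies $\Xi(w,v)\ge0$ for all $v$. Taking absolute values and truncating do not increase $\mathcal E_w$, so $\lambda(w,B)\ge\lambda_0$. This suffices when $R=R_0$.

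*Step 3: Reducing the range.* Suppose that $\kappa<\infty$, and put $\gamma=\rho+6\kappa/\lambda_0=\rho+72\kappa\Lambda n_*$. Set $J(x,y)$ to zero wherever $J(y,x)=0$. This changes no $c_w$, and now $J(x,y)\le\kappa J(y,x)$ for all pairs.

Sort the entries of $w$, and split them into blocks wherever the ratio of consecutive values exceeds $\gamma$. Form $w'$ by rescaling each block so that these ratios become exactly $\gamma$ and the least entry is 1. Then $\max_iw'_i\le\gamma^{m-1}$ and $w'_i/w'_{i+1}\ge\min\{w_i/w_{i+1},\gamma\}\ge\rho$. Hence $w'\in\mathcal W(\rho,m\log\gamma)$.

Write $x\prec y$ if the block of $x$ has smaller weights than the block of $y$. For $v\in\{w,w'\}$, we have

$$
c_v(x,y)=v(x)J(x,y)\ \text{ if }x\prec y,\qquad \int_{\{x:\,x\prec y\}}c_v(x,y)\,dx\le\frac{\lambda_0}6\,v(y)\psi(y). \tag{A.8}
$$

Both statements follow from $v(y)\ge\gamma v(x)$ and $\kappa/\gamma\le\lambda_0/6$.

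Let $\phi$ vanish on $B$, and apply (2) for $w$ to the restriction of $\phi$ to one block. By (A.8), the pairs joining this block to blocks of smaller weight contribute at most $\lambda_0/6$ times the squared norm of the restriction. Move that contribution to the other side. All remaining terms involve only the weights of this block and are homogeneous of degree one in them. We may therefore replace $w$ by $w'$ and sum over the blocks, obtaining

$$
\frac{5\lambda_0}6\|\phi\|_{w'}^2\le\sum_{\text{blocks }U}\mathcal E^U_{w'}(\phi)+\iint_{x\prec y}c_{w'}(x,y)\phi(x)^2dx\,dy .
$$

Use $\phi(x)^2\le2\{\phi(x)-\phi(y)\}^2+2\phi(y)^2$ and (A.8). The right side is at most $2\mathcal E_{w'}(\phi)+(\lambda_0/3)\|\phi\|^2_{w'}$. Hence $\lambda(w',B)\ge\lambda_0/4=1/(48\Lambda n_*)$.

The time bounds now follow from Corollary 1 with $p=1$. ∎

### Proof of Theorem 3

(a) Put $\theta=4\beta+\log(2d)\le5\beta$, and give weight $e^{\theta i}$ to configurations with $i$ ones. A flip changes $H$ by at most 4. Under $P_w$, a flip to one is therefore always accepted, and a flip to zero is accepted with probability at most $1/(2d)$. If $Z(x)\ge1$ is the number of zeros, then

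$$
P_wZ\le Z-Z/d+1/(2d)\le\{1-1/(2d)\}Z .
$$

Let $\phi$ vanish at the all-ones configuration, where $Z=0$. For all other $x$ and $y$,

$$
2\phi(x)\phi(y)\le\phi(x)^2Z(y)/Z(x)+\phi(y)^2Z(x)/Z(y).
$$

By reversibility, $\langle\phi,P_w\phi\rangle_w\le\{1-1/(2d)\}\|\phi\|_w^2$. The escape rate to the all-ones configuration is thus at least $1/(2d)$. Exchanging zeros and ones gives weights with the same rate for the other constant configuration.

Apply Corollary 1(a) to these two targets in alternation, with $\lambda=1/(2d)$, $R=5\beta d$, and $M\le2^de^{2\beta d}$. The case $p=2$ gives the bound for $B$, and the almost-sure statement gives the bound for round trips.

(b) Let $H_i$ be the least energy among configurations with $i$ ones. Filling the torus row by row shows that $H_i\le2L+2$. If $i\le(3L/4)^2$, filling a square of side $\lceil\sqrt i\,\rceil$ row by row shows that $H_i\le4\sqrt i+4$.

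Let $x\in B$ have $i$ ones. By symmetry, assume that it has $r=3L/4$ occupied rows and $c\le r$ occupied columns. No row or column is full, so $H(x)\ge2(r+c)\ge3L/2$. Also, $i\le rc$. If $c\ge.3L$, then $H(x)-H_i\ge L/10-2$. Otherwise,

$$
H(x)-H_i\ge2(\sqrt r-\sqrt c)^2-4\ge L/5-4 .
$$

In both cases $H(x)-H_i\ge L/20$. Since $H_i\le41L/20$, it follows that $H(x)-H_i\ge H(x)/42$.

A configuration is determined by one site and the set of edges with unequal endpoints. Hence at most $2(2d)^j$ configurations have energy $j$. For every subregion $E$,

$$
\frac{\psi(B\cap E)}{\psi(E)}\le\sum_{j\ge3L/2}2(2d)^je^{-\beta j/42}\le2\sum_{j\ge3L/2}e^{-\beta j/84}\le4e^{-\beta L/56}.
$$

By (3), each replica lies in $B$ with $\Pi$-probability at most $4\Lambda e^{-\beta L/56}$, even conditionally on $z$. A union bound over the $N$ initial positions and the $n$ updated positions proves the first claim.

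A fixed-weight chain is irreducible, so its long-run fraction of time in $B$ is at most $4e^{-\beta L/56}$. Every round trip visits $B$, which proves the second claim. ∎

### Proof of Theorem 4

Round the entries of each vector in the hypothesis down to powers of $e$. The inequalities then hold with $\lambda/e$, and at most $(R+1)^m$ distinct vectors remain. Let $A(\ell,w)$ be the union of the valleys of $U_\ell$ that are assigned the vector $w$, with $D_\ell$ removed. Summing over valleys gives $\mathcal E_w^{U_\ell}(\phi)\ge(\lambda/e)\|\phi\|_w^2$ for all $\phi$ vanishing outside $A(\ell,w)$.

While $\ell_s$ stays constant, the walker almost surely remains in the valley of the point that set this value. Let $w^s$ be the vector assigned to that valley. If $B$ has not been visited by time $t$, then $x_s\in A(\ell_s,w^s)$ for all $s\le t$, and the pair $(\ell_s,w^s)$ changes at most $m-1$ times. The sequence of pairs is specified by giving, for each $\ell$, a vector and an entry time (possibly none). So there are at most $\{(t+2)(R+1)^m\}^m$ such sequences.

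As long as a given sequence is followed, the run coincides with the run having deterministic windows $\mathcal X_s=U_{\ell_{s-1}}$. Every iteration at which the pair is unchanged is regular with rate $\lambda/e$. The two lemmas bound the probability of missing $B$ by

$$
\eta t+(t+2)^m(R+1)^{m^2}\big[M(4e/\eta)^m\exp\{m(2mR+1)-\delta t/2\}\big]^{1/2}.
$$

Take $\eta=\epsilon/(2t)$, use $\log(R+1)\le R$, and absorb the terms in $\log t$ as in the proof of Corollary 1. ∎
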